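# Belief Revision After Actions: When the History Can Be Ignored

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that executes some actions and then makes an observation can revise its current beliefs, or it can revise its initial beliefs and replay the actions. Hunter and Delgrande argue for the second procedure, called belief evolution, by showing that the first fails for some AGM revision operators. In this paper, we ask when a well-chosen AGM operator makes the first procedure correct. We consider explicitly given finite deterministic transition systems, all consistent initial beliefs, and a single observation that is possible after the actions. We prove that the interaction properties of Hunter and Delgrande can be met exactly when the ranges of the action sequences are pairwise nested or disjoint, and that this is decidable in polynomial time. Exact agreement with belief evolution can always be achieved when there is one action. With two actions, deciding whether it can be achieved is NEXPTIME-complete. If the operator must be distance-based and the number of actions is unrestricted, the problem is NP-complete.

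## 1. Introduction

We consider an agent that holds a belief state $\kappa$, executes a sequence of actions $\bar A$, and then makes an observation $\alpha$. Given an update operator $\diamond$ and a revision operator $*$, the two sides of the following equation are both candidates for its final beliefs.

$$(\kappa\diamond\bar A)*\alpha\;=\;(\kappa*\alpha^{-1}(\bar A))\diamond\bar A \tag{1}$$

The left side is *naive iteration*, in which the agent applies each operator in turn and remembers only its current belief state. The right side is the *belief evolution* of Hunter and Delgrande (2011), in which the observation is traced back to a condition $\alpha^{-1}(\bar A)$ on the initial state.

Hunter and Delgrande exhibit a domain and an AGM operator for which naive iteration leads the agent to believe something that its own actions have made impossible. Such an example does not tell us whether the fault lies with the procedure or with the operator. The AGM postulates allow a separate plausibility ordering for each belief state, and a designer who knows the action domain might use this freedom to make (1) true. Our goal is to determine when this can be done.

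### 1.1 Contributions to Existing Research

Throughout, transition systems are finite, deterministic and given by their transition tables. We treat a sequence of actions followed by one possible observation, which is the case in which Hunter and Delgrande verify their interaction properties P1–P5. A single operator is required to work for every consistent initial belief state.

Our first contribution is a characterization of the domains in which some AGM operator, iterated naively, satisfies P1–P5. The *range* of an action sequence is the set of its possible outcomes. The condition is that any two ranges are nested or disjoint, and it can be tested in polynomial time.

The second contribution concerns operators for which (1) always holds, which we call *Markovian*. Every domain with a single action has a Markovian operator, and this includes the domain that was used to motivate belief evolution. On the other hand, there are domains in which P1–P5 can be met although no operator is Markovian. With the number of actions unrestricted, the existence of a distance-based Markovian operator is NP-complete.

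The third contribution is our main result: the existence of a Markovian AGM operator is NEXPTIME-complete. This holds for two actions, and for domains in which P1–P5 can be met. The hardness does not come from a succinct action language, since every state is listed in the input. It follows, with no unproved assumption, that the property is in neither NP nor coNP. In particular, no finite list of forbidden patterns in the transition graph describes it.

## 2. Preliminaries

### 2.1 Motivating Example

In the extended litmus paper problem (Hunter & Delgrande, 2011), the fluents are $Litmus$, $Acid$, $Red$ and $Blue$. We identify a state with the set of fluents that it makes true. The action $dip$ turns white litmus paper red in an acid and blue otherwise, and it changes no other state. An agent starts with

$$\kappa=\{\{Litmus\},\{Litmus,Acid\}\},$$

dips the paper, and sees that it is white. Some AGM operators now lead the agent back to $\kappa$, although no state in $\kappa$ can result from dipping. The intended conclusion is $\{\emptyset,\{Acid\}\}$: the paper is not litmus paper.

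We will see that one operator makes naive iteration correct in this domain for all initial beliefs and any number of dips. We will also see that no operator does so once we add an action $acidify$, whose only effect is to make $Acid$ true.

### 2.2 Transition Systems

A *transition system* $T$ consists of a finite non-empty set $S$ of states and a finite set of actions, each of which is a function from $S$ to $S$. The set $S$ is our universe of possible worlds. If $|S|$ is a power of two, it can be identified with the set of all interpretations of some fluents. *Belief states* and *observations* are non-empty subsets of $S$.

We write $s\diamond A$ for the result of $A$ in $s$, and $X\diamond A$ for the image of a set $X$. Functions are applied to families of sets member by member, so $\mathcal X\diamond A=\{X\diamond A\mid X\in\mathcal X\}$. The notation extends to sequences $\bar A$, including the empty sequence. We put $\alpha^{-1}(\bar A)=\{s\mid s\diamond\bar A\in\alpha\}$.

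**Definition 1** *A* range *of $T$ is a set of the form $S\diamond\bar A$. An observation is* possible after $\bar A$ *if it meets $S\diamond\bar A$. We call $T$* laminar *if any two ranges are disjoint or comparable under inclusion, and* nested *if any two ranges are comparable.*

### 2.3 Belief Revision

In our setting, the AGM postulates (Alchourrón, Gärdenfors, & Makinson, 1985) amount to the following conditions on non-empty sets $\kappa,\alpha,\beta\subseteq S$.

[R1] $\emptyset\ne\kappa*\alpha\subseteq\alpha$.

[R2] If $\kappa\cap\alpha\neq\emptyset$, then $\kappa*\alpha=\kappa\cap\alpha$.

[R3] If $(\kappa*\alpha)\cap\beta\neq\emptyset$, then $\kappa*(\alpha\cap\beta)=(\kappa*\alpha)\cap\beta$.

**Definition 2** *A* sphere assignment *on a finite set $E$ gives each non-empty $X\subseteq E$ a chain $\mathcal C(X)$ of sets, with least member $X$ and greatest member $E$. The members of $\mathcal C(X)$ are the* spheres about $X$.

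An operator satisfies [R1]–[R3] if and only if there is a sphere assignment $\mathcal C$ on $S$ such that $\kappa*\alpha=Y\cap\alpha$, where $Y$ is the least sphere about $\kappa$ that meets $\alpha$ (Grove, 1988; Katsuno & Mendelzon, 1991). We pass freely between operators and assignments.

A *distance* is a function $d:S\times S\to[0,\infty)$ such that $d(s,t)=0$ just in case $s=t$. Put $d(\kappa,t)=\min_{s\in\kappa}d(s,t)$. The operator that returns the states $t\in\alpha$ minimizing $d(\kappa,t)$ is an AGM operator, and it is called *distance-based* (Lehmann, Magidor, & Schlechta, 2001).

### 2.4 Belief Evolution

If $\alpha$ is possible after $\bar A$, the final belief state under belief evolution is the right side of (1). Given several observations that are jointly consistent with the actions, belief evolution revises $\kappa$ by the intersection of their pre-images and then replays the actions.

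There is a simple reason to restrict attention to one observation. Suppose that $s,t,u$ are distinct, $\kappa=\{s\}$, and the actions executed are null. Under belief evolution, observing $\{s,t\}$ and then $\{t,u\}$ gives $\{t\}$, while observing $\{s,u\}$ and then $\{t,u\}$ gives $\{u\}$. Naive iteration gives $\{s\}*\{t,u\}$ in both cases. This kind of obstruction is well known (Friedman & Halpern, 1999), and it has nothing to do with the effects of actions.

## 3. Naive Iteration and the Interaction Properties

Suppose that $\alpha$ is possible after $\bar A$. For naive iteration, the properties P1, P3 and P4 of Hunter and Delgrande follow directly from [R1] and [R2], and P2 is vacuous because it concerns impossible observations. The remaining property is the following.

P5. $(\kappa\diamond\bar A)*\alpha\subseteq S\diamond\bar A$.

**Proposition 1** *There is an AGM operator satisfying P5, for all $\kappa$, all $\bar A$ and all $\alpha$ possible after $\bar A$, if and only if $T$ is laminar. This can be decided in polynomial time.*

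**Proof** Suppose that two ranges $R,R'$ intersect and are incomparable. Choose $s\in R\cap R'$, $t\in R\setminus R'$ and $t'\in R'\setminus R$. Each of the two action sequences produces $\{s\}$ from some initial belief state, and $\{t,t'\}$ is possible after each. So P5 and [R1] give $\{s\}*\{t,t'\}\subseteq R\cap R'\cap\{t,t'\}=\emptyset$, contradicting [R1].

Now suppose that $T$ is laminar. Let $\mathcal C(\kappa)$ consist of $\kappa$ and all ranges containing $\kappa$. This is a chain, and it contains $S$. The range $S\diamond\bar A$ is a sphere about $\kappa\diamond\bar A$ and it meets $\alpha$, so P5 holds.

To test laminarity, start from $S$ and apply actions to the sets found so far, rejecting as soon as two of them intersect and are incomparable. A laminar family of non-empty subsets of $S$ has at most $2|S|-1$ members, so this takes polynomial time. $\square$

**Example** With both $dip$ and $acidify$ available, either action can produce the belief state $\{\{Litmus,Red,Acid\}\}$. Suppose the agent then observes $\{\emptyset,\{Litmus,Acid\}\}$. Only the first of these two states is possible after $dip$, and only the second is possible after $acidify$. Hence no operator satisfies P5.

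## 4. Markovian Revision Operators

Property P5 only requires the final beliefs to be possible outcomes of the actions. We now require them to be the beliefs that belief evolution prescribes.

**Definition 3** *An AGM operator is* Markovian *for $T$ if (1) holds for every belief state $\kappa$, every sequence $\bar A$, and every $\alpha$ possible after $\bar A$.*

### 4.1 Shifting Spheres

Hunter and Delgrande describe belief evolution by shifting the initial plausibility ordering along the actions. In terms of spheres, the shifted ordering is $\mathcal C(\kappa)\diamond A$. The next result compares it with the ordering that the operator assigns to $\kappa\diamond A$.

**Proposition 2** *For an AGM operator with sphere assignment $\mathcal C$, the following are equivalent.*

1. *The operator is Markovian.*
2. *Equation (1) holds whenever $\bar A$ is a single action and $\alpha$ is possible after it.*
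3. *For every $\kappa$ and every action $A$, the chain $\mathcal C(\kappa)\diamond A$ is an initial segment of $\mathcal C(\kappa\diamond A)$. That is,*

$$\mathcal C(\kappa)\diamond A=\{Y\in\mathcal C(\kappa\diamond A)\mid Y\subseteq S\diamond A\}.\tag{2}$$

**Proof** The first condition implies the second. For the converse, we use induction on the length of the sequence. If $\alpha$ is possible after $\bar A$ followed by $B$, then $\alpha$ is possible after $B$, and $\beta=\alpha^{-1}(B)$ is possible after $\bar A$. Therefore

$$(\kappa\diamond\bar A\diamond B)*\alpha=((\kappa\diamond\bar A)*\beta)\diamond B=(\kappa*\beta^{-1}(\bar A))\diamond\bar A\diamond B,$$

as required.

For any set $X$, we have $(X\cap\alpha^{-1}(A))\diamond A=(X\diamond A)\cap\alpha$. So, for a single action, the right side of (1) is $Y\cap\alpha$, where $Y$ is the least member of $\mathcal C(\kappa)\diamond A$ that meets $\alpha$. Hence the third condition implies the second.

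Finally, assume the second condition. List $\mathcal C(\kappa)\diamond A$ as $Y_0\subsetneq\dots\subsetneq Y_k$, and list $\mathcal C(\kappa\diamond A)$ as $Z_0\subsetneq Z_1\subsetneq\cdots$. Then $Y_0=Z_0$. If $Y_i=Z_i$ and $i<k$, the observation $S\setminus Y_i$ is possible after $A$, and (1) gives $Z_{i+1}\setminus Y_i=Y_{i+1}\setminus Y_i$. So $Y_i=Z_i$ for all $i\le k$. $\square$

We will use two consequences of (2). First, $S\diamond A$ is a sphere about each of its non-empty subsets, because each has the form $\kappa\diamond A$. Second, if $A$ is a permutation, then (2) says that $\mathcal C(\kappa)\diamond A=\mathcal C(\kappa\diamond A)$. In particular, a null action imposes no constraint.

### 4.2 Nested Ranges

A sphere assignment consists of exponentially many chains. In a nested system, one chain is enough.

**Proposition 3** *For a nested system $T$, the following are equivalent.*

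1. *$T$ has a Markovian operator.*
2. *There is a chain $\mathcal U$ of non-empty sets, with greatest member $S$, such that $\mathcal U\diamond A$ is an initial segment of $\mathcal U$ for every action $A$.*
3. *$T$ has a Markovian operator based on a metric.*

**Proof** Let $I$ be the least range. Then $I\diamond A$ is a range with at most $|I|$ elements, so $I\diamond A=I$. If $\mathcal C$ is Markovian, it follows from (2) that $\mathcal U=\mathcal C(I)$ satisfies the second condition.

Given such a chain $U_1\subsetneq\dots\subsetneq U_k$, define

$$\mathcal C(\kappa)=\{\kappa\}\cup\{\kappa\cup U_i\mid 1\le i\le k\}.\tag{3}$$

Both sides of (2) then consist of $\kappa\diamond A$ and the sets $(\kappa\diamond A)\cup U_i$ with $U_i\subseteq S\diamond A$. Let $r(s)$ be the least $i$ with $s\in U_i$, and put $d(s,t)=r(s)+r(t)$ for $s\neq t$. This is a metric. For $t\notin\kappa$, the value $d(\kappa,t)$ is $r(t)$ plus a constant, so $d$ gives the operator (3). Thus the second condition implies the third, which implies the first. $\square$

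**Proposition 4** *Every system with a single non-null action has a Markovian operator based on a metric.*

**Proof** Let $A$ be the action. The ranges $S\diamond A^k$, for $k\ge0$, form a chain $\mathcal U$. Its image consists of the ranges with $k\geq1$, which form an initial segment. Now apply Proposition 3. $\square$

**Example** In the extended litmus paper problem, $S\diamond dip$ contains all states except the two with white litmus paper, and further dips do not shrink it. The spheres about any belief state $\mu$ are therefore $\mu$, $\mu\cup(S\diamond dip)$ and $S$. With this operator, the agent of §2.1 reaches $\{\emptyset,\{Acid\}\}$ by naive iteration.

With more actions, even nested ranges are not sufficient.

**Example** Let $S=\{0,1,2,3,4\}$. The action $J$ fixes $1$, the action $A$ sends $3,4$ to $1,2$ respectively, and the action $B$ sends $3,4$ to $2,1$ respectively. All other transitions lead to $0$. The ranges are $\{0\}$, $\{0,1\}$, $\{0,1,2\}$ and $S$, so P1–P5 can be met. Suppose that $\mathcal C$ is Markovian. Because of $J$, the set $\{0,1\}$ is a sphere about $\{0\}$. By (2) for $A$, some sphere about $\{0\}$ contains $3$ but not $4$. By (2) for $B$, another contains $4$ but not $3$. This is impossible in a chain.

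### 4.3 Distance-Based Operators

The best-known distance-based operator is that of Dalal (1988), which uses the Hamming distance. It is seldom Markovian.

**Proposition 5** *Let $S$ be the set of all interpretations of some fluents. Dalal's operator is Markovian if and only if every action is constant or is a permutation preserving Hamming distance.*

**Proof** Both kinds of action satisfy (2). Conversely, (2) makes $S\diamond A$ a Hamming ball about each of its members. If it has more than one member, it is closed under changing one fluent, so it equals $S$. Then $A$ is a permutation. It carries the balls about $s$, in order, onto the balls about $s\diamond A$, so it preserves distance. $\square$

We next allow the distance to be chosen to suit the domain.

**Proposition 6** *With the number of actions unrestricted, it is NP-complete to decide whether $T$ has a distance-based Markovian operator. The same holds if the distance must be a metric. It is also NP-complete to decide whether a nested system has any Markovian operator.*

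**Proof** We begin with membership. Only the order of the distances matters, so we may guess $d$ with non-zero values among the integers from $|S|^2$ to $2|S|^2$. Any symmetric such $d$ is a metric. We claim that it suffices to check (1) for single actions $A$, with $|\kappa|\le4$ and $|\alpha|\le2$.

The two sides of (1) are the sets of states in $\alpha$ that minimize, respectively,

$$r_1(t)=d(\kappa\diamond A,t)\quad\text{and}\quad r_2(t)=\min\{d(\kappa,x)\mid x\diamond A=t\},$$

where $\min\emptyset=\infty$. If the sides differ, some $t\in\alpha$ minimizes just one of these functions. Let $t'\in\alpha$ minimize the other. Then $\{t,t'\}$ contains a minimizer of $r_2$, so it is possible after $A$, and (1) fails for it. The four values $r_i(t),r_i(t')$ are minima over $\kappa$, so they are unchanged when $\kappa$ is replaced by a suitable subset with at most four elements. This proves the claim.

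By Proposition 3, the three problems coincide on nested systems. It remains to reduce satisfiability to the existence of a chain $\mathcal U$ in a nested system. Take a set of non-empty clauses over $y_1,\dots,y_m$, and write $\bar\ell$ for the complement of a literal $\ell$. The states are $z,u,v$, the $2m$ literals, a state $g_c$ for each clause $c$, and a state $g_{c,\ell}$ for each $\ell\in c$. Let $R_j$ consist of $z,u,v$ and the literals over $y_1,\dots,y_j$. The actions are as follows, with every unspecified transition leading to $z$.

- $J$ fixes $u$.
- $A_c$ sends $g_{c,\ell}$ to $u$ for every $\ell\in c$, and sends $g_c$ to $v$.
- If $\ell\in c$ is a literal over $y_j$, then $A_{c,\ell}$ fixes $R_{j-1}$ pointwise, sends $g_{c,\ell}$ to $\ell$, and sends $g_c$ to $\bar\ell$.

The chain $\{z\},\{z,u\},R_0,\dots,R_m,S$ is closed under the actions, so the system is nested.

Suppose $\mathcal U$ exists. Call $\ell$ true if some member of $\mathcal U$ contains $\ell$ but not $\bar\ell$. Since $\mathcal U$ is a chain, complementary literals are not both true. The set $\{z,u\}=S\diamond J$ belongs to $\mathcal U$ and is contained in $S\diamond A_c$. So it equals $U\diamond A_c$ for some $U\in\mathcal U$. This $U$ contains some $g_{c,\ell}$ and omits $g_c$. Then $U\diamond A_{c,\ell}\in\mathcal U$ shows that $\ell$ is true. Hence every clause has a true literal.

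Conversely, take a satisfying assignment and order the states as follows. First come $z,u,v$. Next come the literals, variable by variable, with the true literal first. Then come the states $g_{c,\ell}$ with $\ell$ true, then the states $g_c$, and then the rest. Let $\mathcal U$ consist of the non-empty initial segments of this order. If we apply any one action to the states in order and delete repetitions, we obtain an initial segment of the same order, listed in order. So $\mathcal U$ has the required property. $\square$

## 5. Deciding Whether a Markovian Operator Exists

In a nested system, every belief state can use the same chain. We now show that disjoint ranges can force the chain to depend on the belief state in a complicated way. The idea is to let a belief state encode a truth assignment, and to let the spheres about it encode the values of Boolean functions at that assignment. An action that merges states then restricts the arguments on which a function may depend.

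A *dependency quantified Boolean formula* (DQBF) has the form

$$\forall x_1\cdots\forall x_n\,\exists y_1(D_1)\cdots\exists y_m(D_m)\,\phi,$$

where $D_j\subseteq\{1,\dots,n\}$ and $\phi$ is a set of non-empty clauses. It is *true* if each $y_j$ can be replaced by a Boolean function of the variables $x_i$ with $i\in D_j$ so that $\phi$ becomes a tautology. Deciding truth is NEXPTIME-complete (Peterson, Reif, & Azhar, 2001; for the clausal form, see also Cheng, Fung, Jiang, Slivovsky, & Tan, 2025).

The reduction has three steps. We translate a formula into an auxiliary problem about surjections, translate that problem into a system with four actions, and then reduce the number of actions to two.

### 5.1 From Formulas to Diagrams

**Definition 4** *A* diagram *consists of finite sets $E_0,\dots,E_{q-1}$ with $q\ge3$, two-element sets $I_1\subseteq E_1$ and $I_2\subseteq E_2$, and a set $\Psi$ of surjections. Each member of $\Psi$ maps $E_0$ onto a specified target $E_j$, and every $E_j$ is a target. A* solution *consists of sphere assignments $\mathcal C_j$ on the sets $E_j$ with the following properties.*

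**D1** *If $\psi\in\Psi$ has target $E_j$, then $\psi(\mathcal C_0(X))=\mathcal C_j(\psi(X))$ for all non-empty $X\subseteq E_0$.*

**D2** *For $j=1,2$, we have $I_j\in\mathcal C_j(X)$ for all non-empty $X\subseteq I_j$.*

**Proposition 7** *From a DQBF, we can construct in polynomial time a diagram that has a solution if and only if the formula is true.*

**Proof** We may assume that $n\ge1$. By adding tautological clauses, we may also assume that every literal occurs in $\phi$. Let $H=\{\mathsf o,\mathsf t,\mathsf f\}$. Let $G$ consist of $\mathsf o$, an element $g_c$ for each clause $c$, and an element $g_{c,\ell}$ for each $\ell\in c$. Define

$$\begin{aligned}
E_0&=\{0,\dots,n\}\times G,\\
E_1&=\{0\}\times H, & I_1&=\{(0,\mathsf o),(0,\mathsf t)\},\\
E_2&=\{0,1\}\times H, & I_2&=\{(0,\mathsf o),(0,\mathsf f)\},\\
E_3&=\{0,1\}\times H,\\
E_{3+j}&=(\{0\}\cup D_j)\times H & &(1\le j\le m).
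\end{aligned}$$

We regard $E_2$ and $E_3$ as different targets.

Our surjections are products of a map on first coordinates and a map on second coordinates. On first coordinates, $p_0$ is constantly $0$. For $j\ge1$, the map $p_j$ fixes $D_j$ and sends everything else to $0$. The map $\chi_i$ sends $i$ to $1$ and everything else to $0$, and $\bar\chi_i=1-\chi_i$.

On second coordinates, $h_c$ sends $g_{c,\ell}$ to $\mathsf t$ for every $\ell\in c$, and sends $g_c$ to $\mathsf f$. The map $h_{c,\ell}$ sends the single element $g_{c,\ell}$ to $\mathsf t$, and sends $g_c$ to $\mathsf f$. The map $\bar h_{c,\ell}$ is $h_{c,\ell}$ with $\mathsf t$ and $\mathsf f$ exchanged. All unspecified values are $\mathsf o$.

The set $\Psi$ contains the identity on $E_0$ and the following maps.

| For each | Maps | Target |
|---|---|---|
| clause $c$ | $p_0\times h_c$ | $E_1$ |
| $\ell=x_i$ in $c$ | $\chi_i\times h_{c,\ell}$ | $E_2$ |
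| $\ell=\neg x_i$ in $c$ | $\chi_i\times h_{c,\ell}$ and $\bar\chi_i\times\bar h_{c,\ell}$ | $E_3$ |
| $\ell=y_j$ in $c$ | $p_j\times h_{c,\ell}$ | $E_{3+j}$ |
| $\ell=\neg y_j$ in $c$ | $p_j\times\bar h_{c,\ell}$ | $E_{3+j}$ |

*A solution makes the formula true.* Say that a chain *favours* $\mathsf t$ if one of its members has a point with second coordinate $\mathsf t$ and no point with second coordinate $\mathsf f$. Favouring $\mathsf f$ is defined symmetrically. No chain favours both.

Identify an assignment to the universal variables with the set $a\subseteq\{1,\dots,n\}$ of indices that it makes true. Let $y_j$ be true at $a$ just in case the chain

$$\mathcal C_{3+j}\big((\{0\}\cup(a\cap D_j))\times\{\mathsf o\}\big)\tag{4}$$

favours $\mathsf t$. This depends only on $a\cap D_j$.

Fix $a$ and a clause $c$, and put $X=(\{0\}\cup a)\times\{\mathsf o\}$. The map $p_0\times h_c$ sends $X$ to $\{(0,\mathsf o)\}$. By **D2** and **D1**, it sends some sphere about $X$ onto $I_1$. For some $\ell\in c$, this sphere has a point with second coordinate $g_{c,\ell}$, and it has none with second coordinate $g_c$. So the image of $\mathcal C_0(X)$ favours $\mathsf t$ under any product involving $h_{c,\ell}$, and it favours $\mathsf f$ under any product involving $\bar h_{c,\ell}$. Using **D1**, we show that $\ell$ is true at $a$.

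- If $\ell=y_j$, then (4) favours $\mathsf t$. If $\ell=\neg y_j$, then (4) favours $\mathsf f$, so $y_j$ is false.
- Suppose that $\ell=x_i$ and $i\notin a$. Then $\mathcal C_2(\{(0,\mathsf o)\})$ favours $\mathsf t$. But this chain contains $I_2$, so it also favours $\mathsf f$, a contradiction.
- Suppose that $\ell=\neg x_i$ and $i\in a$. Both maps for $\ell$ send $X$ to $\{0,1\}\times\{\mathsf o\}$ in $E_3$. The chain about this set favours both $\mathsf t$ and $\mathsf f$, a contradiction.

Hence every clause is true at every assignment.

*A true formula gives a solution.* Fix witnessing functions for the variables $y_j$. Each non-empty $K\subseteq\{0,\dots,n\}$ now determines the truth value of every literal, through the assignment $K\setminus\{0\}$. Let $\mathcal G_0(K)$ be the chain $\{\mathsf o\}\subseteq G'\subseteq G''\subseteq G$, where

$$\begin{aligned}
G'&=\{\mathsf o\}\cup\{g_{c,\ell}\mid \ell\text{ is true at }K\},\\
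G''&=G'\cup\{g_c\mid c\in\phi\}\cup\{g_{c,\neg x_i}\mid \{i\}\subsetneq K\}.
\end{aligned}$$

On $H$ we use the three chains

$$\mathcal H^{\mathsf t}=\{\{\mathsf o\},\{\mathsf o,\mathsf t\},H\},\qquad \mathcal H^{\mathsf f}=\{\{\mathsf o\},\{\mathsf o,\mathsf f\},H\},\qquad \mathcal H^{=}=\{\{\mathsf o\},H\}.$$

We assign these to non-empty sets of first coordinates in the remaining targets.

- $\mathcal G_1(\{0\})=\mathcal H^{\mathsf t}$.
- $\mathcal G_2(\{0\})=\mathcal H^{\mathsf f}$, and $\mathcal G_2(\{1\})=\mathcal G_2(\{0,1\})=\mathcal H^{\mathsf t}$.
- $\mathcal G_3(\{0\})=\mathcal H^{\mathsf t}$, $\mathcal G_3(\{1\})=\mathcal H^{\mathsf f}$, and $\mathcal G_3(\{0,1\})=\mathcal H^=$.
- $\mathcal G_{3+j}(K)$ is $\mathcal H^{\mathsf t}$ if $y_j$ is true at $K$, and $\mathcal H^{\mathsf f}$ otherwise.

Every clause has a true literal, so $h_c(\mathcal G_0(K))=\mathcal H^{\mathsf t}$. The chain $h_{c,\ell}(\mathcal G_0(K))$ is $\mathcal H^{\mathsf t}$ if $\ell$ is true at $K$. It is $\mathcal H^=$ if $\ell=\neg x_i$ and $\chi_i(K)=\{0,1\}$, and it is $\mathcal H^{\mathsf f}$ in every other case. For $\bar h_{c,\ell}$, the chains $\mathcal H^{\mathsf t}$ and $\mathcal H^{\mathsf f}$ are exchanged. Also, $y_j$ has the same value at $K$ and at $p_j(K)$. Comparing these facts with each row of the table, we obtain

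$$h(\mathcal G_0(K))=\mathcal G_j(p(K))\quad\text{for each }p\times h\in\Psi\text{ with target }E_j.\tag{5}$$

For a non-empty $X\subseteq E_j$ whose set of first coordinates is $K$, define

$$\mathcal C_j(X)=\{X,E_j\}\cup\{X\cup(K\times Z)\mid Z\in\mathcal G_j(K)\}.$$

This is a sphere assignment. If $X\subseteq E_0$, then the image of $X$ under $p\times h$ has first coordinates $p(K)$, and the image of $K\times Z$ is $p(K)\times h(Z)$. So **D1** follows from (5) and surjectivity. For **D2**, we have $K=\{0\}$, and we take $Z=\{\mathsf o,\mathsf t\}$ when $j=1$ and $Z=\{\mathsf o,\mathsf f\}$ when $j=2$. $\square$

### 5.2 From Diagrams to Transition Systems

We next place copies of the sets $E_j$ in one state space. A belief state may then meet several copies, and we must ensure that such belief states impose no additional constraints.

**Proposition 8** *From a diagram, we can construct in polynomial time a laminar system with four actions that has a Markovian operator if and only if the diagram has a solution. The number of states is a power of two.*

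**Proof** Let $b=q|\Psi|$. Choose a list $\psi_0,\dots,\psi_{b-1}$ of members of $\Psi$ in which every member occurs and $\psi_j$ has target $E_{j\bmod q}$. Let $M=qb$. The state space consists of a state $z$, disjoint *layers* $L_0,\dots,L_{M-1}$ with $L_i$ a copy of $E_{i\bmod q}$, and enough further states to reach the next power of two. We regard $I_1$ and $I_2$ as subsets of $L_1$ and $L_2$. The actions are as follows.

- $shift$ maps $L_{j+q}$ onto $L_j$ by identifying copies, for $j<M-q$. It sends all other states to $z$.
- $probe$ maps $L_{qj}$ onto $L_j$ by $\psi_j$, for $j<b$. It sends all other states to $z$.
- $J_1$ and $J_2$ are arbitrary maps from $S$ onto $I_1$ and $I_2$, respectively.

For $0\le i\le M$, put $R_i=\{z\}\cup L_0\cup\dots\cup L_{i-1}$. Both $shift$ and $probe$ have the following form. There are indices $i_0<\dots<i_{r-1}$ such that the action $A$ maps $L_{i_j}$ onto $L_j$ for each $j<r$, and sends all other states to $z$. Let $\nu(i)$ be the number of these indices below $i$. Then

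$$R_i\diamond A=R_{\nu(i)}\quad\text{and}\quad S\diamond A=R_r.\tag{6}$$

Since $q\geq3$, both actions send $L_1$ and $L_2$ to $z$. So every range is $S$, some $R_i$, or a subset of $I_1$ or $I_2$. Hence the system is laminar.

*A Markovian operator gives a solution.* Let $\mathcal C$ satisfy (2). For non-empty $X\subseteq L_i$, put $\mathcal C_i(X)=\{Y\cap L_i\mid Y\in\mathcal C(X)\}$. This is a sphere assignment on $L_i$.

Suppose that $A\in\{shift,probe\}$ maps $L_i$ onto $L_j$. No other state is sent into $L_j$, so $(Y\cap L_i)\diamond A=(Y\diamond A)\cap L_j$. By (2), the spheres about $X\diamond A$ are the sets $Y\diamond A$ with $Y\in\mathcal C(X)$, together with some supersets of $S\diamond A$. These supersets contain $L_j$, as does $S\diamond A$. Therefore $\mathcal C_i(X)\diamond A=\mathcal C_j(X\diamond A)$.

For $shift$, this says that all copies of each $E_j$ carry the same assignment. For $probe$, it then gives **D1**. Finally, $I_j=S\diamond J_j$ is a sphere about each of its non-empty subsets, which gives **D2**.

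*A solution gives a Markovian operator.* Copy the solution to the layers, and write $\mathcal C_i$ for the assignment on $L_i$. Let $\hat\kappa$ be the union of $\kappa$ and all the layers that it meets. Let $\mathcal C(\kappa)$ consist of $\kappa$, $S$, and the sets

(a) $\kappa\cup(\hat\kappa\cap R_i)\cup Y$, where $L_i$ meets $\kappa$ and $Y\in\mathcal C_i(\kappa\cap L_i)$;

(b) $\hat\kappa\cup R_i$, where $0\le i\le M$.

The sets of type (a) fill the layers met by $\kappa$ one at a time, in increasing order. The sets of type (b) then add $z$ and the other layers. So $\mathcal C(\kappa)$ is a chain. Note that, for every $i$, the set $\kappa\cup(\hat\kappa\cap R_i)$ is either $\kappa$ or a sphere of type (a), namely the one that completes the last layer below $i$ met by $\kappa$.

We verify (2), writing $\mu=\kappa\diamond A$. First let $A=J_j$. Since $|I_j|=2$, the left side is $\{\mu,I_j\}$. The spheres of type (a) about $\mu$ are the members of $\mathcal C_j(\mu)$, which include $I_j$ by **D2**. So the right side is also $\{\mu,I_j\}$.

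Now let $A$ be $shift$ or $probe$. For $j<r$ we have $\mu\cap L_j=(\kappa\cap L_{i_j})\diamond A$. Moreover, $z\in\mu$ whenever $\kappa$ has a state outside the layers $L_{i_j}$. It follows that

$$\hat\kappa\diamond A=\hat\mu\quad\text{and}\quad\big(\kappa\cup(\hat\kappa\cap R_i)\big)\diamond A=\mu\cup(\hat\mu\cap R_{\nu(i)}).$$

If $L_{i_j}$ meets $\kappa$, then $\mathcal C_{i_j}(\kappa\cap L_{i_j})\diamond A=\mathcal C_j(\mu\cap L_j)$. This is immediate for $shift$, and it is **D1** for $probe$. Since $\nu(i_j)=j$, the spheres of type (a) with indices among the $i_j$ are mapped onto exactly the spheres of type (a) about $\mu$. A sphere of type (a) with any other index $i$ is mapped to $\mu\cup(\hat\mu\cap R_{\nu(i)})$, which is either $\mu$ or again of type (a).

By (6), the spheres of type (b) are mapped to the sets $\hat\mu\cup R_j$ with $0\le j\le r$, and every such $j$ occurs. The last of these sets is $R_r=S\diamond A$. We have thus obtained precisely the spheres about $\mu$ that are contained in $R_r$, which is (2). $\square$

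### 5.3 Reducing the Number of Actions

A cyclic counter is a standard way to simulate several actions with two. Here we must also provide spheres for belief states that are uncertain about the counter. We do so by giving each value of the counter a coordinate of its own.

**Proposition 9** *From a system $T$ with four actions, we can construct in polynomial time a system $T'$ with two actions and $8|S|^8$ states, such that $T'$ has a Markovian operator if and only if $T$ does. If $T$ is laminar, so is $T'$.*

**Proof** Let $A_0$ be the null action, and let $A_1,\dots,A_7$ list the actions of $T$ with repetitions. The indices $j,k$ are taken modulo $8$. Let $S'=\mathbb Z_8\times S^8$, and define

$$e_k(s)=(k;\,s\diamond A_0,\dots,s\diamond A_7),\qquad \pi_j(k;\,s_0,\dots,s_7)=s_{k+j}.$$

The maps $e_k$ are injective and have disjoint images. The action $turn$ adds one to the counter $k$. The action $go$ sends $w$ to $e_0(\pi_0(w))$. Thus

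$$e_k(s)\diamond turn=e_{k+1}(s),\qquad \pi_j(w\diamond turn)=\pi_{j+1}(w),\qquad \pi_0(e_k(s))=s\diamond A_k.\tag{7}$$

Every range of $T'$ is either $S'$ or $e_k(R)$ for a range $R$ of $T$. So laminarity is preserved.

Suppose that $\mathcal C'$ is Markovian for $T'$. The set $e_0(S)=S'\diamond go$ is a sphere about each $e_0(\kappa)$. Hence there is a sphere assignment $\mathcal C$ on $S$ such that $e_0(\mathcal C(\kappa))$ is an initial segment of $\mathcal C'(e_0(\kappa))$ for every $\kappa$. Since $turn$ is a permutation, $e_k(\mathcal C(\kappa))$ is an initial segment of $\mathcal C'(e_k(\kappa))$. Now apply $go$. The image of an initial segment of a chain is an initial segment of the image of that chain. So, by (2) and (7), $e_0(\mathcal C(\kappa)\diamond A_k)$ is an initial segment of $\mathcal C'(e_0(\kappa\diamond A_k))$. Therefore $\mathcal C(\kappa)\diamond A_k$ is an initial segment of $\mathcal C(\kappa\diamond A_k)$, and $\mathcal C$ is Markovian.

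Conversely, suppose that $\mathcal C$ is Markovian for $T$. Write $\kappa^{(i)}$ for the $i$th sphere about $\kappa$, with $\kappa^{(0)}=\kappa$ and $\kappa^{(i)}=S$ for all large $i$. For non-empty $X\subseteq S'$, put

$$W_i(X)=\{w\in S'\mid \pi_j(w)\in\pi_j(X)^{(i)}\text{ for all }j\}.$$

These sets contain $X$ and increase to $S'$. The eight values $\pi_j(w)$ can be chosen independently, so $\pi_0(W_i(X))=\pi_0(X)^{(i)}$. Define

$$\mathcal C'(X)=\begin{cases}e_k(\mathcal C(\kappa))\cup\{e_k(S)\cup W_i(X)\mid i\ge0\}&\text{if }X=e_k(\kappa)\text{ for some }k,\kappa,\\[2pt] \{X\}\cup\{W_i(X)\mid i\geq0\}&\text{otherwise.}\end{cases}$$

This is a sphere assignment. By (7), $turn$ preserves the case distinction, and $W_i(X)\diamond turn=W_i(X\diamond turn)$. So (2) holds for $turn$.

We claim that $\pi_0(\mathcal C'(X))=\mathcal C(\pi_0(X))$. This is immediate in the second case. In the first case, $\pi_0(X)=\kappa\diamond A_k$. The members of $e_k(\mathcal C(\kappa))$ project to $\mathcal C(\kappa)\diamond A_k$, which by (2) consists of the spheres about $\kappa\diamond A_k$ up to $S\diamond A_k$. The other members project to the sets $(S\diamond A_k)\cup(\kappa\diamond A_k)^{(i)}$, which are the spheres from $S\diamond A_k$ onwards. This proves the claim.

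Hence $\mathcal C'(X)\diamond go=e_0(\mathcal C(\pi_0(X)))$. By the first case of the definition, this is an initial segment of $\mathcal C'(X\diamond go)$. So (2) holds for $go$. $\square$

### 5.4 The Main Result

**Proposition 10** *It is NEXPTIME-complete to decide whether an explicitly given finite deterministic transition system has a Markovian AGM operator. The problem remains NEXPTIME-complete for laminar systems with two actions whose states are all the interpretations of a set of fluents.*

**Proof** A sphere assignment consists of $2^{|S|}-1$ chains, each with at most $|S|$ members. We can guess one and check (2) in exponential time. Hardness follows by composing Propositions 7, 8 and 9. The resulting number of states is a power of two. $\square$

We conclude this section with three consequences. In the third, a circuit computes an operator if it maps the characteristic vectors of $\kappa$ and $\alpha$ to that of $\kappa*\alpha$.

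**Proposition 11**

1. *The class of two-action systems that have a Markovian operator is in neither NP nor coNP. Hence no existential or universal second-order sentence about the transition graph defines it.*
2. *There is a system that has a Markovian operator, but no distance-based Markovian operator.*
3. *Unless* NEXPTIME $=\Sigma_2^p$, *there is no polynomial $p$ such that every two-action system with a Markovian operator has one computed by a Boolean circuit of size $p(|S|)$.*

**Proof** For the first part, NP $\neq$ NEXPTIME by the nondeterministic time hierarchy theorem (Seiferas, Fischer, & Meyer, 1978). So the class is not in NP. If it were in coNP, we would have NP $\subseteq$ NEXPTIME $\subseteq$ coNP, which forces all three to be equal. Existential second-order properties are in NP, and universal ones are in coNP.

For the second part, apply Propositions 7 and 8 to the true formula

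$$\forall x_1\forall x_2\,\exists y_1(\{1,2\})\;(\neg y_1\vee x_1)\wedge(\neg y_1\vee x_2)\wedge(y_1\vee\neg x_1\vee\neg x_2).$$

The proof of Proposition 7 shows that, in every solution, (4) favours $\mathsf f$ at $a=\{1\}$ and at $a=\{2\}$, and favours $\mathsf t$ at $a=\{1,2\}$. In the layer $L_4$, let $\kappa_i=\{0,i\}\times\{\mathsf o\}$ and $\alpha=\{0,1,2\}\times\{\mathsf t,\mathsf f\}$. For any Markovian operator, all points of $\kappa_1*\alpha$ and $\kappa_2*\alpha$ therefore have second coordinate $\mathsf f$, and all points of $(\kappa_1\cup\kappa_2)*\alpha$ have second coordinate $\mathsf t$. But every distance-based operator satisfies $(\kappa_1\cup\kappa_2)*\alpha\subseteq(\kappa_1*\alpha)\cup(\kappa_2*\alpha)$.

For the third part, suppose that $p$ exists. Guess a circuit of size $p(|S|)$. Then check [R1]–[R3] and the second condition of Proposition 2, quantifying universally over $\kappa$, $\alpha$ and $\beta$. This places a NEXPTIME-complete problem in $\Sigma_2^p$. $\square$

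## 6. Comparison with Related Work

### 6.1 Belief Change Due to Actions

The closest work is that of Hunter and Delgrande (2005, 2011), from which we take belief evolution, the interaction properties, and the idea of shifting an ordering. They fix the revision operator, and they give a sufficient condition for (1) in which the observation agrees with the current beliefs (2011, Proposition 5). We let the operator vary, and we require (1) for surprising observations as well. To our knowledge, this existence question has not been considered before.

Several frameworks carry plausibility information forward through time, including those of Boutilier (1998), Friedman and Halpern (1999), and Shapiro, Pagnucco, Lespérance and Levesque (2000). In these frameworks, as in the theory of Darwiche and Pearl (1997), the epistemic state contains more than the current beliefs. Our question is when the additional information can be recovered from those beliefs. Accordingly, our use of the word "Markovian" differs from the qualitative Markov assumption of Friedman and Halpern (1996), which constrains a prior over runs.

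Aravanis (2025) proposes a consistency principle relating the revision policy of an agent to its update policy. In our setting the update is fixed by the action domain, and the issue is whether any revision operator is compatible with it.

### 6.2 Classes of Revision Operators

Operators of the form (3), in which all belief states share one background ordering, go back to Areces and Becher (2001). Aravanis (2020) studies them under the name of uniform revision. Proposition 3 shows that they suffice for nested systems. Proposition 11 shows that even the larger class of distance-based operators does not suffice in general.

Ben-Naim (2006) and Turán and Yaggie (2015) prove that certain classes of revision operators have no finite characterization of a prescribed logical form. The first part of Proposition 11 is similar in spirit, but it concerns a class of action domains, and it excludes every criterion that has polynomial-size certificates checkable in polynomial time.

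## 7. Discussion

We have asked when a suitable AGM operator allows an agent to ignore its action history while incorporating an observation. For explicitly given deterministic systems and a single possible observation, the answers are as follows.

| Requirement on naive iteration | Existence of an operator |
|---|---|
| P1–P5 | Exactly for laminar systems; in P |
| Agreement with belief evolution, one action | Always |
| Agreement, distance-based operator, unrestricted number of actions | NP-complete |
| Agreement, any AGM operator, two or more actions | NEXPTIME-complete |

On balance, these results support belief evolution. The litmus paper problem can be handled by a careful choice of operator, but this is true of every domain with one action. Laminarity already fails when one action makes a fluent true and a second action makes an independent fluent true. Among the laminar domains, no efficient test can tell a designer whether the history may be discarded.

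Several questions remain open. The reduction in Proposition 6 uses an unbounded number of actions, and we have not determined the complexity of the distance-based problem for two. Our definition quantifies over all initial belief states, and the problem may behave differently when the initial beliefs are fixed. Finally, it would be useful to know the corresponding bounds for nondeterministic actions, and for domains described succinctly in an action language.

## References

Alchourrón, C., Gärdenfors, P., & Makinson, D. (1985). On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic*, *50*(2), 510–530.

Aravanis, T. (2020). On uniform belief revision. *Journal of Logic and Computation*, *30*(7), 1357–1376.

Aravanis, T. (2025). On the consistency between belief revision and belief update. *Journal of Artificial Intelligence Research*, *82*.

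Areces, C., & Becher, V. (2001). Iterable AGM functions. In Williams, M., & Rott, H. (Eds.), *Frontiers in Belief Revision*. Kluwer Academic Publishers.

Ben-Naim, J. (2006). Lack of finite characterizations for the distance-based revision. In *Proceedings of KR 2006*.

Boutilier, C. (1998). A unified model of qualitative belief change: A dynamical systems perspective. *Artificial Intelligence*, *98*(1–2), 281–316.

Cheng, C., Fung, L.-H., Jiang, J.-H. R., Slivovsky, F., & Tan, T. (2025). Fine-grained complexity analysis of dependency quantified Boolean formulas. In *Proceedings of SAT 2025*, LIPIcs 341, Article 10.

Dalal, M. (1988). Investigations into a theory of knowledge base revision: Preliminary report. In *Proceedings of AAAI 1988*, pp. 475–479.

Darwiche, A., & Pearl, J. (1997). On the logic of iterated belief revision. *Artificial Intelligence*, *89*(1–2), 1–29.

Friedman, N., & Halpern, J. (1996). A qualitative Markov assumption and its implications for belief change. In *Proceedings of UAI 1996*.

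Friedman, N., & Halpern, J. (1999). Modeling belief in dynamic systems, part II: Revision and update. *Journal of Artificial Intelligence Research*, *10*, 117–167.

Grove, A. (1988). Two modellings for theory change. *Journal of Philosophical Logic*, *17*(2), 157–170.

Hunter, A., & Delgrande, J. (2005). Iterated belief change: A transition system approach. In *Proceedings of IJCAI 2005*, pp. 460–465.

Hunter, A., & Delgrande, J. (2011). Iterated belief change due to actions and observations. *Journal of Artificial Intelligence Research*, *40*, 269–304. arXiv:1401.3867.

Katsuno, H., & Mendelzon, A. (1991). Propositional knowledge base revision and minimal change. *Artificial Intelligence*, *52*(3), 263–294.

Lehmann, D., Magidor, M., & Schlechta, K. (2001). Distance semantics for belief revision. *Journal of Symbolic Logic*, *66*(1), 295–317.

Peterson, G., Reif, J., & Azhar, S. (2001). Lower bounds for multiplayer noncooperative games of incomplete information. *Computers and Mathematics with Applications*, *41*(7–8), 957–992.

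Seiferas, J., Fischer, M., & Meyer, A. (1978). Separating nondeterministic time complexity classes. *Journal of the ACM*, *25*(1), 146–167.

Shapiro, S., Pagnucco, M., Lespérance, Y., & Levesque, H. (2000). Iterated belief change in the situation calculus. In *Proceedings of KR 2000*, pp. 527–538.

Turán, G., & Yaggie, J. (2015). Characterizability in belief revision. In *Proceedings of IJCAI 2015*.
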